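# Implicit Entropic Regularization and Freezing in High-Dimensional Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport is usually computed on samples or minibatches that are far too small for their dimension, and the resulting couplings are more diffuse than the population optimum. Which regularization this amounts to has remained open. We determine it for arbitrary distributions with finite second moments that are observed with independent high-dimensional Gaussian noise. The noise spectrum and the sample size $n$ define an explicit number $\varepsilon$. If transport between the noisy samples is solved with entropic penalty $\lambda\neq\varepsilon$, the induced coupling of the clean points converges to the population entropic plan with penalty $\max\{\lambda,\varepsilon\}$. In particular, exact assignment returns a Schrödinger bridge, and it is consistent if and only if the noise covariances satisfy $\mathrm{Tr}(AB)=o(\log n)$. Below $\varepsilon$ the Sinkhorn coupling freezes: its rows have bounded entropy and its limit no longer depends on $\lambda$. We also expand the expected empirical Wasserstein cost down to its exact constant term, and extend the limit theorem to subgaussian and additive noise.

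## 1 Introduction

Optimal transport (OT) is a standard way to pair the points of two data sets, for instance when training flow-based generative models (Pooladian et al., 2023; Tong et al., 2024). In practice it is solved on $n$ samples, often a minibatch, in a dimension much larger than $\log n$. The coupling is then far from the population optimum. Fatras et al. (2020) observed that it spreads mass much as an entropic penalty does, and argued that sampling is an *implicit regularization*. Boïté et al. (2026) point out that in one dimension the effect differs from entropic regularization, and they leave its precise characterization open. How sampling interacts with an explicit penalty has been explored experimentally by Zhang et al. (2025).

Existing theory follows two lines. The first fixes the distributions and lets $n$ grow. The minibatch plan is then consistent, and rates are known when one marginal is discrete (Boïté et al., 2026; Jeon, 2026). For entropic OT there are parametric rates, with constants that deteriorate as the penalty decreases or the dimension grows (Genevay et al., 2019; Mena and Niles-Weed, 2019; Rigollet and Stromme, 2025; González-Sanz et al., 2026). These results give sufficient sample sizes. They do not describe the output when the sample is too small.

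The second line lets the dimension grow. Talagrand (1992) found the leading order of the random matching cost in many dimensions. For product distributions, random coding relates $n$ samples to couplings with mutual information $\log n$ (Saldi et al., 2015; see also Bai et al., 2023). Estimates of this kind concern the total cost. They cannot locate the coupling of a few informative features, whose contribution is smaller than the error term. Landa et al. (2021) do recover the clean Sinkhorn matrix under high-dimensional noise, in a regime where the inner products between noise vectors vanish.

In this paper we study informative features accompanied by high-dimensional noise. In the most interesting regime, the noise contributes order $\log n$ to the objective and the features contribute order one. We control the objective up to $o(1)$, which gives the following results.

- Theorem 1 identifies the implicit regularizer as entropic, with an explicit strength $\varepsilon$. It combines with an explicit penalty $\lambda$ as $\max\{\lambda,\varepsilon\}$. Corollary 1 deduces sharp consistency thresholds for exact and entropic OT.
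- Theorem 2 shows that $\lambda=\varepsilon$ is a freezing transition for the Sinkhorn coupling.
- Theorem 3 gives the expected cost of exact OT, including its $\log\log n$ correction and its constant.
- Theorem 4 extends Theorem 1 to subgaussian noise and to additive noise.

### 1.1 Additional Related Work

In regression, input noise and weak features act as a ridge penalty (Bishop, 1995; Bartlett et al., 2020). In matching markets, Gumbel shocks that depend on one individual and on the *type* of the partner lead to entropic OT (Choo and Siow, 2006; Galichon and Salanié, 2022). Our shocks depend on both individuals and are dependent across pairs, so that argument does not apply. The transition in Theorem 2 is analogous to that of the random energy model (Derrida, 1981) and to the sample size threshold for importance sampling (Chatterjee and Diaconis, 2018). The Gaussian entropic plan that defines $\varepsilon$ is known in closed form (Janati et al., 2020).

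Our proof follows the local weak convergence approach to random assignment (Aldous, 1992), with a penalty for unmatched points as in Wästlund (2012). It uses the fact that matchings can be approximated locally (Nguyen and Onak, 2008; Elek and Lippner, 2010). The recursion used for Theorem 3 is that of Gamarnik et al. (2006), and the resulting constant agrees with the large-dimension cavity prediction of Houdayer et al. (1998). Dependent costs require two further ingredients. One is a local limit theorem for Gaussian inner products that is uniform over product sets, related to the anti-concentration inequality of Chakrabarti and Regev (2012). The other is a stability argument showing that few points remain unmatched.

## 2 Background

### 2.1 Entropic Optimal Transport

Let $\mu,\nu$ be probability measures with finite second moments on a separable Hilbert space $\mathcal H$, and let $\Pi$ be the set of their couplings. Let $\mathcal C$ be the set of continuous functions $\Phi$ with $|\Phi(x,y)|\le C(1+\|x\|^2+\|y\|^2)$ for some $C$. For $t\ge0$, define
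$$S_t(\Phi)=\max_{\pi\in\Pi}\Big\{\int\Phi\,d\pi-t\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)\Big\},\qquad S_\infty(\Phi)=\int\Phi\,d(\mu\otimes\nu).$$
The cost $\frac12\|x-y\|^2$ corresponds to $\Phi_0(x,y)=\langle x,y\rangle$. We write $\pi_t$ for a maximizer with $\Phi=\Phi_0$, and set $\pi_\infty=\mu\otimes\nu$. For $t>0$ the plan $\pi_t$ is unique and is also called the Schrödinger bridge. The regularized squared distance is
$$\mathrm{OT}_t(\mu,\nu)=\int\|x\|^2d\mu+\int\|y\|^2d\nu-2S_t(\Phi_0),$$
so that $\mathrm{OT}_0=W_2^2$.

### 2.2 Transport between Noisy Samples

We observe $X_i=(x_i,\xi_i)$ and $Y_j=(y_j,\eta_j)$ in $\mathcal H\oplus\mathbb R^d$, for $i,j\le n$. Here $x_i\sim\mu$ and $y_j\sim\nu$ are the clean points, and $\xi_i,\eta_j$ are noise.

**Definition 1 (Empirical plan).** Given $\lambda\ge0$, let $\hat P$ minimize
$$\frac1n\sum_{i,j}P_{ij}\Big(\tfrac12\|X_i-Y_j\|^2+\lambda\log(nP_{ij})\Big)$$
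over doubly stochastic matrices $P$. The induced coupling of the clean points is $\hat\pi_n=\frac1n\sum_{i,j}\hat P_{ij}\delta_{(x_i,y_j)}$.

The case $\lambda=0$ is exact assignment, and $\lambda>0$ is the problem solved by Sinkhorn's algorithm. The measure $\mathbb E\hat\pi_n$ is the clean marginal of the minibatch plan with batch size $n$.

### 2.3 From Values to Plans

For $\Phi\in\mathcal C$, let
$$T_n(\Phi)=\max_P\frac1n\sum_{i,j}P_{ij}\Big(\Phi(x_i,y_j)+\langle\xi_i,\eta_j\rangle-\lambda\log(nP_{ij})\Big),$$
again over doubly stochastic matrices. Then $\hat P$ attains $T_n(\Phi_0)$, and $T_n(0)$ is the value of the noise alone. The next lemma (proof in Appendix B) reduces our problem to the difference between the two.

**Lemma 1.** *Let $t<\infty$, and suppose that $T_n(\Phi)-T_n(0)\to S_t(\Phi)$ in probability for all $\Phi\in\mathcal C$. Then $\int g\,d\hat\pi_n\to\int g\,d\pi_t$ in probability for every $g\in\mathcal C$ whose integral is the same for all maximizers $\pi_t$. This remains true if $\hat P$ attains $T_n(\Phi_0)$ only up to $o_{\mathbb P}(1)$.*

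## 3 Main Results

We begin with the assumptions.

**Assumption 1.** The measures $\mu,\nu$ and the penalty $\lambda$ are fixed. All the variables $x_i,y_j,\xi_i,\eta_j$ are independent.

No density, smoothness or finite dimension is required of the clean data.

**Assumption 2.** The noise is $\xi_i\sim\mathcal N(0,A)$ and $\eta_j\sim\mathcal N(0,B)$, where $d,A,B$ may depend on $n$. The singular values $s_1,\dots,s_d$ of $A^{1/2}B^{1/2}$ are not all zero and are at most a constant $s_*$.

Thus no single noise direction overwhelms the signal, although $\sum_ks_k^2=\mathrm{Tr}(AB)$ may diverge. Define
$$\rho(r)=\frac{2r}{1+\sqrt{1+4r^2}},\qquad \ell(r)=-\tfrac12\log\big(1-\rho(r)^2\big)=\tfrac12\log\frac{1+\sqrt{1+4r^2}}2 .$$
The entropic plan between the two noise laws at penalty $t$ has canonical correlations $\rho(s_k/t)$ and mutual information $I_n(t)=\sum_k\ell(s_k/t)$. Let $\varepsilon_n$ be the unique solution of
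$$I_n(\varepsilon_n)=\log n .$$

**Assumption 3.** $\varepsilon_n\to\varepsilon\in[0,\infty]$, and we are not in the boundary case $\lambda=\varepsilon>0$.

Convergence of $\varepsilon_n$ can always be arranged along a subsequence, and our results hold along subsequences.

### 3.1 The Limiting Plan

Our main theorem (proof in Appendix C) identifies the coupling of the clean points.

**Theorem 1.** *Under Assumptions 1–3, let $t=\max\{\lambda,\varepsilon\}$. For all $\Phi,g\in\mathcal C$,*
$$T_n(\Phi)-T_n(0)\to S_t(\Phi)\ \text{ in }L^1,\qquad \int g\,d\hat\pi_n\to\int g\,d\pi_t\ \text{ in probability}.$$
*If $t=0$ and $\pi_0$ is not unique, the second claim is for those $g$ that have the same integral under all optimal plans, such as $g=\|x-y\|^2$.*

A single optimal permutation therefore has the statistics of a Schrödinger bridge. The implicit and explicit penalties do not add: the smaller one has no effect on the limit.

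**Remark 1.** As a function of $r^2$, $\ell$ is increasing, concave and unbounded, with slope $1/2$ at zero. Hence $t^2I_n(t)$ is nondecreasing, and
$$\frac{\ell(s_*/t)}{s_*^2}\,\mathrm{Tr}(AB)\le I_n(t)\le\frac{\mathrm{Tr}(AB)}{2t^2}.\tag{1}$$
This gives three regimes.

1. $\varepsilon=0$ exactly when $\mathrm{Tr}(AB)=o(\log n)$. The noise is then harmless, even though the variance of each $\langle\xi_i,\eta_j\rangle$ may diverge.
2. If $\mathrm{Tr}(AB)\asymp\log n$, then $0<\varepsilon<\infty$. When also $\max_ks_k\to0$, we have $\varepsilon_n^2\sim\mathrm{Tr}(AB)/(2\log n)$.
3. $\varepsilon=\infty$ exactly when $\mathrm{Tr}(AB)/\log n\to\infty$. The clean points are then paired independently.

For example, consider flow matching from a standard Gaussian to a low-dimensional distribution with noise of variance $\sigma^2$ in $d$ further directions. Then $\varepsilon_n=\sigma n^{-2/d}/\sqrt{1-n^{-2/d}}$. For $d\gg\log n$, halving the implicit penalty requires raising the batch size to the fourth power.

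#### 3.1.1 Sharp Thresholds for Consistency

Since Theorem 1 describes the limit on both sides of the transition, it yields necessary as well as sufficient conditions (proof in Appendix D).

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\langle x-x',y-y'\rangle\ne0$ for some $x,x'\in\operatorname{supp}\mu$ and $y,y'\in\operatorname{supp}\nu$.*

1. *For $\lambda=0$, we have $\int\|x-y\|^2d\hat\pi_n\to W_2^2(\mu,\nu)$ in probability if and only if $\mathrm{Tr}(AB)=o(\log n)$.*
2. *For $\lambda>0$, the plan $\hat\pi_n$ converges to $\pi_\lambda$ if $\limsup I_n(\lambda)/\log n<1$, and does not if $\limsup I_n(\lambda)/\log n>1$.*

### 3.2 Freezing

Let $\mathrm{Ent}_n=-\frac1n\sum_{i,j}\hat P_{ij}\log\hat P_{ij}$ be the average entropy of a row. The ratio $\mathrm{Ent}_n/\log n$ is the renormalized entropy that Zhang et al. (2025) use to report the sharpness of a coupling. The next theorem is proved in Appendix D.

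**Theorem 2.** *Under Assumptions 1–3, if $\lambda<\varepsilon$ then $\mathbb E\,\mathrm{Ent}_n=O(1)$. If $\lambda>\varepsilon$, then $\mathbb E\,\mathrm{Ent}_n=\log n-I_n(\lambda)+o(\log n)$, which is of order $\log n$.*

**Remark 2.** If $\max_ks_k\to0$ and $\lambda>0$, the expected renormalized entropy tends to $(1-\varepsilon^2/\lambda^2)_+$. It reaches zero exactly where a further decrease of $\lambda$ stops changing the limiting plan.

### 3.3 The Exact Cost

Let $\hat\mu_n,\hat\nu_n$ be the empirical measures of the $X_i$ and the $Y_j$, and let $c_E=0.577\ldots$ be Euler's constant. When the noise has effective rank much larger than $\log n$, we can also evaluate $T_n(0)$ (proof in Appendix E).

**Theorem 3.** *Under Assumptions 1–3 with $\lambda=0$, suppose that $\mathrm{Tr}(AB)/(\max_ks_k^2\log n)\to\infty$. Then*
$$\begin{aligned}\mathbb E\,W_2^2(\hat\mu_n,\hat\nu_n)={}&\mathrm{Tr}(A+B)-2\sum_ks_k\,\rho(s_k/\varepsilon_n)\\&+\varepsilon_n\big[\log(4\pi\log n)+2-4c_E\big]+\mathrm{OT}_\varepsilon(\mu,\nu)+o(1+\varepsilon_n).\end{aligned}$$

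For two samples from $\mathcal N(0,I_d)$ with $d/\log n\to\infty$, this reads
$$\mathbb E\,W_2^2(\hat\mu_n,\hat\nu_n)=2d\Big(1-\sqrt{1-n^{-2/d}}\Big)+\sqrt{\frac d{2\log n}}\,\big[\log(4\pi\log n)+2-4c_E+o(1)\big].$$

**Remark 3.** Fatras et al. (2020) suggest debiasing the minibatch cost by subtracting half the cost between two independent batches from each distribution. If $A=B$, the term $\mathbb ET_n(0)$ cancels. By Theorem 1, the expected debiased cost of *exact* OT converges to the Sinkhorn divergence $\mathrm{OT}_\varepsilon(\mu,\nu)-\frac12\mathrm{OT}_\varepsilon(\mu,\mu)-\frac12\mathrm{OT}_\varepsilon(\nu,\nu)$ of the clean distributions.

### 3.4 Subgaussian and Additive Noise

When the noise is small in each direction, it need not be Gaussian or orthogonal to the signal (proof in Appendix F).

**Theorem 4.** *Let $\varepsilon<\infty$. Theorem 1 remains true under either or both of the following changes.*

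1. *The noise vectors have independent centered coordinates that are uniformly subgaussian after standardization, and $\max_ks_k\le(\log n)^{-7}$.*
2. *$\mathbb R^d$ is a subspace of $\mathcal H$, the matrix $\hat P$ is computed from $X_i=x_i+\xi_i$ and $Y_j=y_j+\eta_j$, and $\|A\|+\|B\|=o(1/\log n)$.*

For $A=B=\sigma^2I_d$ with $d=n^\alpha$ and any $\alpha>0$, both size conditions follow from $\varepsilon<\infty$.

## 4 Discussion

For data with independent high-dimensional noise, the implicit regularization of empirical and minibatch OT is entropic. Its strength is determined by the noise spectrum and $\log n$, and it acts as a floor on the explicit penalty. This gives the sample size needed for consistency and describes the output when that size is not reached.

Our results have limitations. We do not treat the boundary $\lambda=\varepsilon>0$. We give no rate of convergence, and the large parameter in our proofs is $\log n$, so corrections may be visible at practical batch sizes. The noise is also independent of the signal. If its level varied with the clean point, we would expect a penalty that varies over the space. Identifying that penalty, and describing the critical window around $\lambda=\varepsilon$, are natural next steps.

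## Appendix A: Notation

Constants $C,c>0$ do not depend on $n$ and may change from line to line. Facts F1–F4 are stated in Appendix H.

By the singular value decomposition, $\langle\xi_i,\eta_j\rangle=\sum_ks_ku_{ik}v_{jk}$, where the $u_i,v_j$ are independent with law $\gamma=\mathcal N(0,I_d)$. Given a penalty $t>0$, put
$$\rho_k=\rho(s_k/t),\qquad I=I_n(t),\qquad\tau^2=\sum_k\rho_k^2,\qquad\Lambda=\frac1{1-\max_k\rho_k}.$$
Let $\gamma_\rho$ be the law of $(u,v)$ under which the pairs $(u_k,v_k)$ are independent standard Gaussian pairs with correlations $\rho_k$. Let $\iota=\log\frac{d\gamma_\rho}{d(\gamma\otimes\gamma)}$. Since $\rho_k/(1-\rho_k^2)=s_k/t$,
$$\sum_ks_ku_kv_k=t\big(\iota(u,v)-I\big)+q(u)+q(v),\qquad q(u)=\tfrac12\sum_ks_k\rho_ku_k^2.\tag{2}$$
We write $\bar q=\frac1n\sum_i(q(u_i)+q(v_i))$, so that $\mathbb E\bar q=\sum_ks_k\rho_k$.

Under $\gamma_\rho$, the variable $\iota-I$ has the law of $\frac12\sum_k\rho_k(g_k^2-\tilde g_k^2)$ for independent standard normals $g_k,\tilde g_k$. Thus
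$$\mathbb E_{\gamma_\rho}e^{r(\iota-I)}=\prod_k(1-r^2\rho_k^2)^{-1/2}\le e^{r^2\tau^2}\qquad(r^2\le1/2).\tag{3}$$
Termwise comparison gives $\tau^2/2\le I\le\tau^2(1+\log\Lambda)$, and we have $\Lambda\le2+2s_*/t$.

Under $\gamma\otimes\gamma$, the variable $\iota-I$ is a quadratic polynomial of $L^2$ norm at most $C\Lambda(1+\tau^2)$. Fact F3 with exponent $2+\log n$ therefore gives
$$\Big\|\max_{i,j}|\iota(u_i,v_j)-I|\Big\|_2\le C\Lambda(1+\tau^2)\log n.\tag{4}$$

## Appendix B: Proof of Lemma 1

For $r>0$, let $\pi^r$ attain $S_t(\Phi_0+rg)$. Then
$$\int g\,d\hat\pi_n\le\frac{T_n(\Phi_0+rg)-T_n(\Phi_0)+o_{\mathbb P}(1)}r\ \longrightarrow\ \frac{S_t(\Phi_0+rg)-S_t(\Phi_0)}r\le\int g\,d\pi^r.$$
The set $\Pi$ is weakly compact, integrals of functions in $\mathcal C$ are continuous on it, and KL is lower semicontinuous. So every limit point of $\pi^r$ as $r\to0$ attains $S_t(\Phi_0)$. This proves the upper bound. Applying it to $-g$ proves the lower bound. ∎

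## Appendix C: Proof of Theorem 1

Call $h(x,y)$ *balanced* if $|\log h|\le H$ for a constant $H$, and $\int h(x,y)\,d\mu(x)=\int h(x,y)\,d\nu(y)=1$ identically. Define
$$w^0(u,v)=\iota(u,v)-I+\log\tau,\qquad w^0_{ij}=w^0(u_i,v_j),\qquad w_{ij}=w^0_{ij}+\log h(x_i,y_j),$$
$$G(w)=\max_{P\text{ doubly stochastic}}\frac1n\sum_{i,j}P_{ij}(w_{ij}-\theta\log P_{ij}).$$
The main step, proved in Appendix C.1, is that a balanced $h$ does not change this value in the limit.

**Proposition 1.** *Suppose that $|I-\log n|\le C$, $\Lambda\le(\log n)^C$, and $\theta=\theta_n\in[0,\theta_0]$ for a fixed $\theta_0\in(0,1)$. Then $\mathbb EG(w^0)=O(1)$. If moreover $\Lambda$ is bounded and $h$ is a fixed balanced function, then $G(w)-G(w^0)\to0$ in $L^1$.*

**Proof of Theorem 1.** The difference $T_n(\Phi)-T_n(0)$ is bounded by an empirical mean of integrable variables, so it is uniformly integrable. It is therefore enough to prove convergence in probability.

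Truncating $\Phi$ at level $m$ changes it by at most $e_m(x)+e_m(y)$, for a function $e_m\ge0$ with $\int e_m\,d(\mu+\nu)\to0$. This bounds the change in both $T_n$ and $S_t$, so we may assume that $\Phi$ is bounded. By F1, $\Phi=\log h+\varphi(x)+\psi(y)$ with $h$ balanced, and
$$\bar\varphi:=\frac1n\sum_i\big(\varphi(x_i)+\psi(y_i)\big)\to S_1(\Phi).$$

*Case 1: $\lambda<\varepsilon$.* Use Appendix A with penalty $\varepsilon_n$, and set $\theta=\lambda/\varepsilon_n$. Then $I=\log n$ and $\Lambda$ is bounded. By (2),
$$T_n(\varepsilon_n\Phi)=\varepsilon_n\big(G(w)-\log\tau+\bar\varphi\big)+\bar q-\lambda\log n.\tag{5}$$
The same identity holds for $T_n(0)$ with $w^0$ in place of $w$ and $\bar\varphi=0$. Proposition 1 gives
$$\big(T_n(\varepsilon_n\Phi)-T_n(0)\big)/\varepsilon_n\to S_1(\Phi).\tag{6}$$
If $\varepsilon<\infty$, apply (6) to $\Phi/\varepsilon$ and use $\varepsilon S_1(\Phi/\varepsilon)=S_\varepsilon(\Phi)$. Lemma 1 then gives the limit of the plan.

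If $\varepsilon=\infty$, (6) and truncation give $(T_n(\Phi+r\varepsilon_ng)-T_n(0))/\varepsilon_n\to S_1(rg)$ for all $\Phi,g\in\mathcal C$. The only maximizer for $S_1(0)$ is $\mu\otimes\nu$. By the argument of Appendix B, the plans attaining $T_n(\Phi)$ converge to $\mu\otimes\nu$ for every $\Phi$. Finally, $T_n(\Phi)-T_n(0)$ lies between the integrals of $\Phi$ under the plans attaining $T_n(0)$ and $T_n(\Phi)$.

*Case 2: $\lambda>\varepsilon$.* Use Appendix A with penalty $\lambda$, so that $\Lambda$ is bounded. Fix $\lambda'\in(\varepsilon,\lambda)$. The ratio $\ell(s/\lambda)/\ell(s/\lambda')$ is continuous and less than one on $(0,s_*]$, and it tends to $(\lambda'/\lambda)^2$ at zero. Since $I_n(\lambda')\le\log n$ eventually, we have $I\le(1-2\beta)\log n$ for some $\beta\in(0,1/2)$.

Put $Q_{ij}=h(x_i,y_j)e^{\iota(u_i,v_j)}/n$. By (2),
$$T_n(\lambda\Phi)=\lambda(\Gamma-I+\bar\varphi)+\bar q,\qquad\Gamma=\max_P\frac1n\sum_{i,j}P_{ij}\log\frac{Q_{ij}}{P_{ij}}.\tag{7}$$
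We show that $\Gamma\to0$ in $L^1$. First, $\Gamma\le\frac1n\sum Q_{ij}-1$, so $\mathbb E\Gamma\le0$.

For the lower bound, let $Q'_{ij}=Q_{ij}\mathbf 1\{\iota(u_i,v_j)\le(1-\beta)\log n\}$, which is at most $e^Hn^{-\beta}$. Let $R_i$ and $R'_j$ be its row and column sums. Given $(x_i,u_i)$, the sum $R_i$ has variance at most $e^Hn^{-\beta}$ and mean $\gamma_\rho(\iota\le(1-\beta)\log n\mid u_i)$. By (3) with $r=\beta/4$, this mean falls short of one by at most $n^{-\beta^2/8}$ on average. Hence $\mathbb E|R_i-1|\le Cn^{-c}$, and likewise for $R'_j$.

We round $Q'$ in the manner of Altschuler et al. (2017). The matrix $Q''_{ij}=Q'_{ij}/\max\{1,R_i,R'_j\}$ is doubly substochastic, and
$$\sum_{i,j}(Q'_{ij}-Q''_{ij})\le\sum_i(R_i-1)_++\sum_j(R'_j-1)_+.$$
Choose a doubly stochastic $P\ge Q''$. Then $\Delta=\frac1n\sum(P_{ij}-Q''_{ij})$ lies in $[0,1]$ and has mean at most $Cn^{-c}$. For scalars $P\in[0,1]$ and $Q>0$ we have $P\log(P/Q)\le(P-Q)_+(1+|\log Q|)$. Thus
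$$\Gamma\ge-\Delta\big(1+\max_{i,j}|\log Q_{ij}|\big).$$
The right side tends to zero in $L^1$ by (4) and Cauchy–Schwarz. So $\Gamma\to0$ in $L^1$. Applying (7) to $\Phi/\lambda$ and to $0$, and then Lemma 1, finishes this case.

*Case 3: $\lambda=\varepsilon=0$.* Append $\lceil\log n\rceil$ noise coordinates with $s_k=(\log n)^{-2}$. This changes every $T_n(\Phi)$ by $O(1/\log n)$ in $L^1$. By (1) we still have $\varepsilon_n\to0$, and now $\varepsilon_n\ge c(\log n)^{-2}$. With penalty $\varepsilon_n$, it follows that $\Lambda\le C(\log n)^2$.

Let $V(m)$ be the expected value of the noise-only problem with this spectrum and $m$ points on each side. For $cn\le m\le n$, Proposition 1 applies with $m$ in place of $n$. It gives
$$V(m)=\sum_ks_k\rho_k-\varepsilon_n\log\tau+O(\varepsilon_n)=V(n)+o(1).$$

Fix $\beta>0$, and let $\pi$ attain $S_0(\Phi)$. Choose finitely many disjoint measurable rectangles, of $\pi$-masses $p_l>0$ with $\sum p_l\ge1-\beta$, on each of which $\Phi$ oscillates by at most $\beta$. Give each $x_i$ an auxiliary partner drawn from $\pi(\cdot\mid x_i)$, and label it by the rectangle containing the pair, if there is one. Label the $y_j$ in the same way.

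With probability tending to one, we can form for each $l$ a group of $\lfloor(1-\beta)p_ln\rfloor$ rows and as many columns with label $l$. Otherwise we use arbitrary groups of these sizes. The remaining points form one more group. Match each group optimally for the noise alone. The groups are independent of the noise and have sizes of order $n$, so
$$\mathbb ET_n(\Phi)\ge V(n)+S_0(\Phi)-C\beta-o(1).$$
Conversely, $T_n(\Phi)-T_n(0)$ is at most the optimal value for the clean samples. Its limit superior is at most $S_0(\Phi)$ almost surely, since every weak limit of couplings of the empirical measures lies in $\Pi$. The two bounds give convergence in $L^1$, and Lemma 1 applies. ∎

### C.1 Proof of Proposition 1

The hypotheses give $c\log n/\log\log n\le\tau^2\le C\log n$. By (4), $W=\max_{i,j}|w_{ij}|$ satisfies $\|W\|_2\le(\log n)^C$.

For bounded $a,b\ge0$, let $f_{a,b}$ be the density of the measure $J\mapsto\mathbb E_{\gamma_\rho}[a(u)b(v)\mathbf 1\{\iota-I\in J\}]$. It is studied in Lemma 5 of Appendix G. Since $d(\gamma\otimes\gamma)=e^{-\iota}d\gamma_\rho$, Lemma 5(i) gives
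$$n\iint a\,b\,\mathbf 1\{w^0\in J\}\,d\gamma\,d\gamma=ne^{-I}\tau\int_Je^{-r}f_{a,b}(r-\log\tau)\,dr\le C\|a\|_2\|b\|_2\int_Je^{-r}dr.\tag{8}$$
In particular, the expected degree $N_K(u)=n\gamma\{v:w^0(u,v)\ge-K\}$ satisfies
$$\|N_K\|_{L^2(\gamma)}\le Ce^K.\tag{9}$$

We now allow mass to remain unmatched at price $K$. Let $M(\omega)$ be the maximum of $\sum P_{ij}(\omega_{ij}-\theta\log P_{ij})$ over doubly *sub*stochastic matrices, and set
$$G_K(w)=M(w+K)/n-K\ \ge\ G(w).$$
Let $\chi(z)=\max_{0\le p\le1}p(z-\theta\log p)$. This function is convex, nondecreasing and 1-Lipschitz. It is at most $1+z$ for $z\ge0$, and at most $e^{z/\theta_0}$ for $z\le0$. Since $\theta_0<1$, the function $\chi(r+K)e^{-r}$ has an integrable majorant that does not depend on $\theta$.

By (8), $\mathbb EG(w^0)\le n\mathbb E\chi(w^0_{11})\le C$. Lemma 2 below and $G_K\ge-K$ give $\mathbb EG(w^0)\ge-C$. Lemmas 2 and 4, with $n\to\infty$ and then $K\to\infty$, give $\mathbb EG(w)-\mathbb EG(w^0)\to0$.

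Finally, resampling one point changes $G(w)$ by at most $(W+W')/n$, where $W'$ has the law of $W$. By F4, $\mathrm{Var}\,G(w)\le C\|W\|_2^2/n\to0$. The same holds for $w^0$. ∎

**Lemma 2 (Little mass is unmatched).** *In the setting of Proposition 1, suppose that $\Lambda$ is bounded or $h\equiv1$. Then, for $K$ larger than a constant $K_0$,*
$$\limsup_n\mathbb E\big[G_K(w)-G(w)\big]\le C\int_K^\infty e^{-cr^{1/4}}dr .$$

**Proof.** All bounds below are uniform in $\theta\in(0,1]$. The case $\theta=0$ follows by continuity at fixed $n$, so assume $\theta>0$.

The maximizer $P$ for $G_K$ is then unique. Let $r_i=1-\sum_jP_{ij}$ and $r'_j=1-\sum_iP_{ij}$ be its deficits, and let $\delta(K)=\frac1n\sum_ir_i$. If $w_{ij}+K>1$, then
$$r_ir'_j=0,\tag{10}$$
since otherwise increasing $P_{ij}$ would improve the objective. The function $K\mapsto G_K$ is convex with derivative $-\delta(K)$. By (10), $\delta(K)=0$ for $K>1+W$. Hence $G_K-G=\int_K^\infty\delta$, and $\delta$ is nonincreasing.

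We claim that, for large $n$,
$$\mathbb E\delta(K)\le Ce^{-cK^{1/4}}\qquad(K_0\le K\le\tau).\tag{11}$$
This proves the lemma, because $\mathbb E\int_\tau^\infty\delta\le(\mathbb E\delta(\tau))^{1/2}\|1+W\|_2\to0$.

To prove (11), put $a(u)=\mathbb E[r_1\mid u_1=u]$, $b(v)=\mathbb E[r'_1\mid v_1=v]$ and $L=e^{3K/2}$. Define
$$\Omega=\{N_K\le L\},\qquad\mathcal E=\{(u,v):u\in\Omega,\ w^0(u,v)>-K+H+1\}.$$
By (9), $\gamma(\Omega^c)\le Ce^{-K}$. Consider the random measure $\mathsf m=\sum_ir_i\delta_{u_i}$, and let $Z(v)=\int\mathbf 1_{\mathcal E}(u,v)\,d\mathsf m(u)$.

By Lemma 3 below, deleting a column changes $\mathsf m$ by at most 1 in total variation norm, and deleting a row changes it by at most 2. Resampling one point therefore changes $\mathsf m$ by a signed measure $\Delta\mathsf m$ of norm at most 4. By Cauchy–Schwarz, the resulting change in $Z$ satisfies
$$\int(\Delta Z)^2d\gamma\le4\iint\mathbf 1_{\mathcal E}\,d\gamma(v)\,d|\Delta\mathsf m|(u)\le16L/n.$$
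Fact F4 gives $\int\mathrm{Var}\,Z(v)\,d\gamma(v)\le16L$.

Let $Z^-$ be the function $Z$ computed without column 1. It is independent of $v_1$, and $|Z-Z^-|\le1$. If $r'_1>0$, then $Z(v_1)=0$ by (10). Thus, for almost every fixed $v$,
$$b(v)\le\mathbb P(Z^-(v)\le1)\le\mathbb P(Z(v)\le2).$$
It follows that $b(v)(\mathbb EZ(v)-2)\le(\mathrm{Var}\,Z(v))^{1/2}$. Integrating over $v$ yields
$$n\iint a\,b\,\mathbf 1_{\mathcal E}\,d\gamma\,d\gamma\le2+4e^{3K/4}.\tag{12}$$

Let $D=c_1K^{1/4}$ with $c_1$ a small constant, and suppose that $\mathbb E_{\gamma_\rho}[(a\mathbf 1_\Omega)(u)\,b(v)]\ge e^{-D}$. Apply (8) and Lemma 5(iii) with $J=(-K+H+1,-K+H+2]$. They show that the left side of (12) is at least $ce^{K-CD^4}\ge ce^{7K/8}$. This is a contradiction for $K\ge K_0$. Therefore
$$\mathbb E_{\gamma_\rho}[a(u)b(v)]\le e^{-c_1K^{1/4}}+Ce^{-K}.$$

Both $a$ and $b$ have mean $\mathbb E\delta(K)$. If $\Lambda$ is bounded, F2 bounds the left side below by $(\mathbb E\delta(K))^{2\Lambda}$. If $h\equiv1$, then $a=b$ by symmetry. Under $\gamma_\rho$, the vectors $u,v$ are conditionally i.i.d. given the vector $z$ of Appendix G, so the left side is at least $(\mathbb E\delta(K))^2$. Either way (11) follows. ∎

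**Lemma 3 (Stability).** *Let $\theta>0$. Deleting one row or column $o$ changes the other row and column sums of the maximizer for $M$ by at most 1 in total.*

**Proof.** Let $P$ and $P'$ be the maximizers before and after the deletion, with $P'$ extended by zero. View $P-P'$ as a flow, with positive entries directed from rows to columns and negative entries the other way. Decompose it into directed cycles and directed paths from net sources to net sinks. All edges at $o$ have the same direction, so $o$ can only be the end of a path.

Suppose some component avoids $o$, and let $Q$ be its signed indicator matrix. For small $r>0$, the matrices $P-rQ$ and $P'+rQ$ are feasible for their respective problems, because their entries and line sums lie between those of $P$ and $P'$. By strict concavity in each entry, the sum of the two objectives increases. This contradicts optimality.

So every component is a path with one end at $o$. The total weight of these paths is the line sum of $P$ at $o$, which is at most 1. ∎

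**Lemma 4 (Local comparison).** *In the setting of Proposition 1, $\mathbb EG_K(w)-\mathbb EG_K(w^0)\to0$ for each fixed $K\ge0$.*

**Proof.** *Step 1: reduction to sparse colored graphs.* Regard rows and columns as the vertices of a bipartite graph with weights $\omega=w+K$. Deleting edges lowers $M$ by at most the sum of $\chi(\omega)$ over them. We make three changes.

- Delete the edges with $|w_{ij}|>R$.
- Partition $[-R,R]$ into finitely many short intervals, called colors, and round each $w_{ij}$ within its interval.
- Delete the edges having an endpoint whose noise vector lies outside $\Omega=\{N_{R+H}\le L\}$.

By (8), the first change affects $\mathbb EM/n$ by an amount that vanishes as $R\to\infty$, uniformly in $n$. The second costs at most the mesh. By (8) and (9), the third costs at most $C_R\gamma(\Omega^c)^{1/2}\le C_R/L$.

Make the same changes to $w^0$. It suffices to compare the two colored graphs for fixed $R$, mesh and $L$. In both graphs, $n$ times the edge indicator is bounded by the symmetric kernel
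$$\mathsf k(u,v)=n\,\mathbf 1\{w^0(u,v)\ge-R-H\}\mathbf 1_\Omega(u)\mathbf 1_\Omega(v),\qquad\sup_u\int\mathsf k(u,v)\,d\gamma(v)\le L.$$

*Step 2: subgraph counts.* For a fixed connected colored bipartite graph $\mathsf F$ with $|\mathsf F|$ vertices, let $\hom(\mathsf F)$ be $1/n$ times the expected number of its embeddings. An embedding is an injective map that preserves sides, edges and colors. Integrating along a spanning tree gives $\hom(\mathsf F)\le L^{|\mathsf F|-1}$.

Suppose $\mathsf F$ contains a cycle of length $2m$. The operator $\mathsf k$ has norm at most $L$, so
$$\hom(\mathsf F)\le L^{|\mathsf F|-2m}\,\mathrm{Tr}(\mathsf k^{2m})/n\le L^{|\mathsf F|-4}\,\mathrm{Tr}(\mathsf k^4)/n.$$
We have $\mathsf k\le\min\{n,C\tau e^\iota\}$. Writing $\iota=\iota(u,v)$ and $\tilde\iota=\iota(\tilde u,v)$, we get
$$\frac{\mathrm{Tr}(\mathsf k^4)}n\le C\tau^3\iint\Big(\int e^{\iota+\tilde\iota}d\gamma(v)\Big)\Big(\int e^{(\iota+\tilde\iota)/2}d\gamma(v)\Big)d\gamma(u)\,d\gamma(\tilde u).$$
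The first factor is a probability density under which the $u_k-\tilde u_k$ are independent $\mathcal N(0,2(1-\rho_k^2))$. The second equals $\exp\big(-\sum_k\frac{\rho_k^2(u_k-\tilde u_k)^2}{8(1-\rho_k^2)}\big)$. The bound is therefore
$$C\tau^3\prod_k(1+\rho_k^2/2)^{-1/2}\le C\tau^3e^{-\tau^2/6}\to0.$$

Now suppose $\mathsf F$ is a tree. Up to a factor $1+O(1/n)$, $\hom(\mathsf F)$ is the expected product, over its edges, of $n$ times the indicator that the edge is present with the right color. Condition on the clean points. For a color $J$, a number $h\in[e^{-H},e^H]$ and uniformly bounded $a,b$, (8) and the bound $|f'_{a,b}|\le C/\tau^2$ of Lemma 5(i) give
$$n\iint ab\,\mathbf 1\{w^0+\log h\in J\}\,d\gamma\,d\gamma=h\cdot n\iint ab\,\mathbf 1\{w^0\in J\}\,d\gamma\,d\gamma+O(1/\tau).$$
Apply this to one edge at a time. Here $a$ and $b$ are the integrals over the two subtrees on either side of the edge, multiplied by $\mathbf 1_\Omega$. They are bounded because every other edge factor is at most $e^H\mathsf k$.

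Up to $O(1/\tau)$, the result is the count for $w^0$ multiplied by $\prod_{ij\in\mathsf F}h(x_i,y_j)$. Since $h$ is balanced, integrating out one leaf at a time shows that this product has mean one. So for every $\mathsf F$, the two values of $\hom(\mathsf F)$ differ by $o(1)$.

*Step 3: neighborhoods.* The $r$-ball of a vertex is the rooted graph formed by the edges having an endpoint at distance less than $r$ from it. The number of vertices whose $r$-ball is $\mathsf F$ equals
$$|\mathrm{Aut}\,\mathsf F|^{-1}\sum_\phi\mathbf 1\{Z_\phi=0\}.$$
Here $\phi$ ranges over embeddings, and $Z_\phi$ counts the edges outside $\phi(\mathsf F)$ that touch the image of a vertex of depth less than $r$. By Bonferroni's inequalities,
$$\Big|\mathbf 1\{Z_\phi=0\}-\sum_{l<m}(-1)^l\binom{Z_\phi}l\Big|\le\binom{Z_\phi}m\le2^{-m}3^{Z_\phi}.$$

Given the points in $\phi(\mathsf F)$, the other vertices are adjacent to it independently, and the expected number that are adjacent is at most $|\mathsf F|L$. So the conditional mean of $3^{Z_\phi}$ is bounded, and the expected total error divided by $n$ is at most $C2^{-m}$.

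Each $\frac1n\mathbb E\sum_\phi\binom{Z_\phi}l$ is a fixed finite linear combination of the counts in Step 2. Hence the probability that a uniformly chosen vertex has ball $\mathsf F$ differs by $o(1)$ between the two graphs. The expected size of a ball is bounded, so the two laws of the ball are $o(1)$ apart in total variation.

*Step 4: the value is local.* By Lagrange duality, $M=\min_{p\ge0}\mathcal L(p)$, where
$$\mathcal L(p)=\sum_op_o+\sum_{\text{edges }oo'}\chi(\omega_{oo'}-p_o-p_{o'}).$$
A minimizer satisfies $p^*_o\le R+K+\deg o$. Indeed, above this level each incident edge has $\chi'\le e^{-\deg o}$, so lowering $p_o$ lowers $\mathcal L$. Also, coordinate $o$ of any subgradient is at most $1+\deg o$ in absolute value.

Start from $p^0=0$ and take projected subgradient steps of size $m^{-1/2}$, using the right derivative of $\chi$. The standard bound for this method is
$$0\le\frac1m\sum_{l<m}\mathcal L(p^l)-M\le\frac{\|p^*\|^2+\sum_o(1+\deg o)^2}{2\sqrt m}.$$
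Degrees have bounded second moments, so the right side has mean at most $Cn/\sqrt m$. The average $\frac1m\sum_l\mathcal L(p^l)$ is a sum over vertices of a function of the $(m+2)$-ball, bounded by $C_m(1+\deg o)$. By Step 3, its expectations in the two graphs differ by $o(n)$. Letting $m\to\infty$ completes the proof. ∎

## Appendix D: Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** By F1, for $0<t\le\infty$ the plan $\pi_t$ has a positive density whose logarithm is $\langle x,y\rangle/t$ plus a function of $x$ and a function of $y$. If two of these plans coincided, $\langle x-x',y-y'\rangle$ would vanish on the supports. The same would follow if one of them attained $S_0(\Phi_0)$, because its support $\operatorname{supp}\mu\times\operatorname{supp}\nu$ would be monotone. So these plans are distinct, and none is optimal for $t=0$.

Apply Theorem 1 along subsequences on which $\varepsilon_n$ converges. The first claim then follows from Remark 1. For the second, recall that $I_n(t)$ decreases in $t$ while $t^2I_n(t)$ does not. Hence $\limsup I_n(\lambda)/\log n<1$ implies $\limsup\varepsilon_n<\lambda$, and $\limsup I_n(\lambda)/\log n>1$ implies $\limsup\varepsilon_n>\lambda$. ∎

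**Proof of Theorem 2.** Let $U(\lambda)=\mathbb ET_n(\Phi_0)+\lambda\log n$, viewed as a function of the penalty. Using $\hat P$ at another penalty $\lambda'$ gives
$$U(\lambda')\ge U(\lambda)+(\lambda'-\lambda)\,\mathbb E\,\mathrm{Ent}_n.\tag{13}$$
Also, $\mathbb E|T_n(\Phi_0)-T_n(0)|\le C$ at every penalty.

If $\lambda<\varepsilon$, take $\lambda'=\lambda+c\varepsilon_n$ with $c$ small. By (5) and Proposition 1, $U(\lambda')-U(\lambda)=O(\varepsilon_n)$. So (13) gives $\mathbb E\,\mathrm{Ent}_n=O(1)$.

For fixed $t>\varepsilon$, (7) gives $U(t)=\Psi(t)+t\log n+O(1)$, where $\Psi(t)=\sum_ks_k\rho(s_k/t)-tI_n(t)$ and $\Psi'=-I_n$. If $\lambda>\varepsilon$, take $\lambda'=\lambda\pm r$ in (13) to get
$$\log n-I_n(\lambda-r)-O(1/r)\le\mathbb E\,\mathrm{Ent}_n\le\log n-I_n(\lambda+r)+O(1/r).$$
Since $I_n(\lambda\pm r)=(1+O(r))I_n(\lambda)$, letting $r\to0$ after $n\to\infty$ proves the formula. Case 2 of Appendix C showed that $I_n(\lambda)\le(1-c)\log n$. ∎

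## Appendix E: Proof of Theorem 3

Use Appendix A with penalty $\varepsilon_n$, and take $\theta=0$. The hypothesis and (1), applied with $s_*=\max_ks_k$, give $\max_k\rho_k\to0$. Hence $\tau^2\sim2\log n$. We have
$$\mathbb EW_2^2(\hat\mu_n,\hat\nu_n)=\mathbb E\|X_1\|^2+\mathbb E\|Y_1\|^2-2\mathbb ET_n(\Phi_0).$$
By Theorem 1 and (5), it remains to prove
$$\mathbb EG(w^0)\to2c_E-1-\tfrac12\log(2\pi).\tag{14}$$

*The local limit.* Fix $K\ge0$, put $\alpha=e^K/\sqrt{2\pi}$, and keep the edges with $\omega=w^0+K>0$. By (8) and Lemma 5(iv), for every interval $J\subset(0,\infty)$,
$$n\iint ab\,\mathbf 1\{\omega\in J\}\,d\gamma\,d\gamma=\int a\,d\gamma\int b\,d\gamma\cdot\alpha\int_Je^{-r}dr+o(1),\tag{15}$$
uniformly over $a,b$ with values in $[0,1]$. In particular, $N_K\to\alpha$ in $L^1(\gamma)$. So $\Omega=\{N_K\le\alpha+1\}$ has measure tending to one. By (8), deleting the edges at vertices outside $\Omega$ changes $\mathbb EM$ by $o(n)$.

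Color the remaining edges by any finite partition of $(0,\infty)$ into intervals. As in Step 2 of Lemma 4, now using (15), $\hom(\mathsf F)$ tends to $\prod_e\alpha\int_{J_e}e^{-r}dr$ for a tree with colors $J_e$, and to zero for a graph with a cycle. These are also the limits for the bipartite graph with independent edges of probability $\alpha/n$ and independent $\mathrm{Exp}(1)$ weights. By Step 3, both graphs have the same local weak limit. It is the Poisson($\alpha$) Galton–Watson tree with independent $\mathrm{Exp}(1)$ weights.

*The matched fraction.* Since $\theta=0$, $M$ is the maximum weight of a matching. For a graph $\mathcal G$ and a vertex $o$, let $X(\mathcal G,o)=M(\mathcal G)-M(\mathcal G-o)$. Then
$$X(\mathcal G,o)=\max\{0,Y\},\qquad Y=\max_{o'\sim o}\big(\omega_{oo'}-X(\mathcal G-o,o')\big).$$
The vertex $o$ is covered by every optimal matching if $Y>0$, and by none if $Y<0$.

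When the $r$-ball is a tree, iterate this recursion to depth $r$. Replacing all values at depth $r$ by $0$, or all by $\infty$, gives two functions of the ball that enclose $Y$. On the limiting tree, suppose the values of the children are i.i.d. with $\mathbb Ee^{-X}=\beta$. Then $\mathbb P(Y\le y)=\exp(-\alpha\beta e^{-y})$ for $y\ge0$, and $Y$ has no atom at zero. The parent therefore has
$$\mathbb Ee^{-X}=\frac{1-e^{-\alpha\beta}}{\alpha\beta}.$$
This map sends $[0,1]$ into a compact subinterval of $(0,1]$. In logarithmic coordinates its derivative has absolute value $1-\alpha\beta/(e^{\alpha\beta}-1)\le1-\alpha/(e^\alpha-1)<1$. So both boundary conditions lead to the same fixed point. The expected matched fraction tends to $1-e^{-z}$, where $z=\alpha\beta$ solves $z^2/(1-e^{-z})=\alpha$.

Let $\mathsf E\sim\mathrm{Exp}(1)$, and define
$$K^*=\tfrac12\log(2\pi)+2\log\mathsf E-\log(1-e^{-\mathsf E}).$$
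Since $z^2/(1-e^{-z})$ is increasing, the limiting matched fraction equals $\mathbb P(K^*\le K)$.

*The value.* The quantity $M(\omega)/n$ is the integral over $r>0$ of the matched fraction for the weights $\omega-r$. In the local limit, this shift replaces $K$ by $K-r$. By (8), the expected integrand is at most $Ce^{K-r}$. Dominated convergence gives
$$\mathbb EG_K(w^0)\to\int_0^\infty\mathbb P(K^*\le K-r)\,dr-K=-\mathbb E\min\{K,K^*\}.$$
Letting $K\to\infty$ and using Lemma 2, we get $\mathbb EG(w^0)\to-\mathbb EK^*$. Finally, $\mathbb E\log\mathsf E=-c_E$ and $1-e^{-\mathsf E}$ is uniform on $[0,1]$. So $\mathbb EK^*=\frac12\log(2\pi)-2c_E+1$, which proves (14). ∎

## Appendix F: Proof of Theorem 4

*Subgaussian noise.* We use Lindeberg's replacement method (Chatterjee, 2006). Write $\langle\xi_i,\eta_j\rangle=\sum_ks_ku_{ik}v_{jk}$ with standardized coordinates, and assume as before that $\Phi$ is bounded. Since $\varepsilon<\infty$, (1) gives $\sum_ks_k^2=O(\log n)$.

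Replacing $\lambda$ by $\lambda_n=\max\{\lambda,(\log n)^{-2}\}$ changes $T_n$ by at most $1/\log n$. With $Z_{ij}=\Phi(x_i,y_j)+\langle\xi_i,\eta_j\rangle$, duality gives
$$nT_n(\Phi)=\min_{p\in\mathbb R^n}\mathcal L(p),\qquad\mathcal L(p)=\sum_jp_j+\lambda_n\sum_i\log\Big(\frac1n\sum_je^{(Z_{ij}-p_j)/\lambda_n}\Big).$$
There is a minimizer with $\|p\|_\infty\le2\max|Z_{ij}|$, and this is at most $n^2$ with probability tending to one. Let $\beta=(\log n)^2$, and define
$$\tilde T(\Phi)=-\frac1{n\beta}\log\sum_{p\in(\mathbb Z/n)^n\cap[-n^2,n^2]^n}e^{-\beta\mathcal L(p)}.$$
The function $\mathcal L$ is $2n$-Lipschitz for $\|\cdot\|_\infty$, and the grid has at most $(3n^3)^n$ points. Hence $\tilde T(\Phi)-T_n(\Phi)\to0$ in probability.

The variable $u_{ik}$ enters only the $i$-th logarithm in $\mathcal L$. With $V_k=\max_j|v_{jk}|$, differentiation gives
$$|\partial^m_{u_{ik}}\tilde T|\le Cn^{-1}(s_kV_k)^m(\log n)^{2(m-1)},\qquad m=1,2,3.$$
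Let $\vartheta$ be bounded with three bounded derivatives. Replace the $u_{ik}$ by standard Gaussians one at a time. By Taylor's formula and $\mathbb EV_k^3\le C(\log n)^{3/2}$, the total change in $\mathbb E\vartheta(\tilde T(\Phi)-\tilde T(0))$ is at most
$$C(\log n)^{11/2}\sum_ks_k^3\le C(\log n)^{-1/2}.$$
Exchanging the roles of rows and columns replaces the $v_{jk}$ in the same way. So $T_n(\Phi)-T_n(0)$ has the same constant limit as in the Gaussian case, and Lemma 1 applies.

*Additive noise.* The inner product $\langle X_i,Y_j\rangle$ acquires the terms $\langle x_i,\eta_j\rangle+\langle\xi_i,y_j\rangle$. Uniformly in $P$, they change the objective by at most
$$\frac1n\sum_i\max_j|\langle x_i,\eta_j\rangle|+\frac1n\sum_j\max_i|\langle\xi_i,y_j\rangle|.$$
This has mean $O\big(\sqrt{(\|A\|+\|B\|)\log n}\big)=o(1)$. Thus $\hat P$ attains $T_n(\Phi_0)$ up to $o_{\mathbb P}(1)$, and Lemma 1 applies. ∎

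## Appendix G: A Local Limit Theorem on Product Sets

Realize $\gamma_\rho$ as
$$u_k=\sqrt{\rho_k}\,z_k+\sqrt{1-\rho_k}\,u'_k,\qquad v_k=\sqrt{\rho_k}\,z_k+\sqrt{1-\rho_k}\,v'_k,$$
with $z,u',v'$ independent standard Gaussian vectors. Expanding $\iota$ gives
$$\iota-I=F+\langle\kappa u',v'\rangle,\qquad\kappa=\mathrm{diag}\Big(\frac{\rho_k}{1+\rho_k}\Big),$$
where $F$ is the sum of a function of $(z,u')$ and a function of $(z,v')$. Let $\sigma^2=\sum_k\kappa_k^2$, so that $\tau/2\le\sigma\le\tau$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density.

**Lemma 5.** *Suppose $\tau$ exceeds a universal constant, and let $a,b:\mathbb R^d\to[0,1]$ be measurable. Then the density $f=f_{a,b}$ exists, and the following hold with universal constants.*

*(i) For integers $0\le m\le\tau^2/16$, we have $\|f^{(m)}\|_\infty\le\frac3\tau\big(\frac{4\sqrt m}\tau\big)^m\|a\|_2\|b\|_2$.*

*(ii) Uniformly in $r$, $f(r)=\mathbb E[a(u)b(v)\phi_\sigma(r-F)]+O(\tau^{-5/4})$.*

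*(iii) If $4\le D\le\sqrt\tau$ and $\mathbb E_{\gamma_\rho}[ab]\ge e^{-D}$, then $\int_Jf\ge\tau^{-1}e^{-CD^4}$ for every unit interval $J\subset[-2\tau,2\tau]$.*

*(iv) If $\tau\to\infty$, $\max_k\rho_k\to0$ and $r=o(\tau)$, then $\sqrt{2\pi}\,\tau f(r)-\int a\,d\gamma\int b\,d\gamma\to0$ uniformly in $a,b$.*

By homogeneity, (i) holds for all bounded $a,b\ge0$.

**Proof.** (i) Let $U_\zeta$ be the operator on $L^2(\gamma)$ with kernel $e^{\mathrm i\zeta\langle\kappa u',v'\rangle}$. Given $z$, the variable $a(u)b(v)e^{\mathrm i\zeta F}$ is a product of a function of $u'$ and a function of $v'$. So the Fourier transform $\mathbb E[ab\,e^{\mathrm i\zeta(\iota-I)}]$ has modulus at most $\|U_\zeta\|\,\|a\|_2\|b\|_2$.

The operator $U_\zeta U_\zeta^*$ has kernel $e^{-\zeta^2\|\kappa(u'-u'')\|^2/2}$. The Schur test and the inequality $\log(1+\zeta^2\kappa_k^2)\ge\kappa_k^2\log(1+\zeta^2)$ give
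$$\|U_\zeta\|\le\prod_k(1+\zeta^2\kappa_k^2)^{-1/4}\le(1+\zeta^2)^{-\tau^2/16}.\tag{16}$$
By Bernoulli's inequality,
$$|\zeta|^m(1+\zeta^2)^{-\tau^2/32}\le(4\sqrt m/\tau)^m,\qquad\int(1+\zeta^2)^{-\tau^2/32}d\zeta\le\pi\sqrt{32}/\tau.$$
Fourier inversion proves (i).

(ii) Let $e_\zeta=e^{-\zeta^2\sigma^2/2}$, and let $V_\zeta$ be the operator with kernel $e^{\mathrm i\zeta\langle\kappa u',v'\rangle}-e_\zeta$. Then $V_\zeta V_\zeta^*$ has kernel
$$e^{-\zeta^2\|\kappa(u'-u'')\|^2/2}-e_\zeta e^{-\zeta^2\|\kappa u'\|^2/2}-e_\zeta e^{-\zeta^2\|\kappa u''\|^2/2}+e_\zeta^2.$$
This expression vanishes if each squared norm is replaced by its mean, and each squared norm has standard deviation at most $C\tau$. So the Hilbert–Schmidt norm of $V_\zeta V_\zeta^*$ is at most $C\zeta^2\tau$, and $\|V_\zeta\|\le C|\zeta|\sqrt\tau$.

The Fourier transforms of the two functions in (ii) differ by at most $\|V_\zeta\|$. The range $|\zeta|\le\tau^{-7/8}$ thus contributes $O(\tau^{-5/4})$ to the inversion integral. Outside this range both transforms are bounded by the right side of (16), and they contribute $O(e^{-c\tau^{1/4}})$.

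(iii) The moment bound (3) holds for $\langle\kappa u',v'\rangle$ as well as for $\iota-I$. Using it at $\pm1/\tau$ gives
$$\mathbb P(|\iota-I|>2D\tau)\le6e^{-2D},\qquad\mathbb P(|F|>4D\tau)\le12e^{-2D}\le e^{-D}/2.$$
For $r\in J$, part (ii) then gives $f(r)\ge\tau^{-1}(e^{-51D^2}-C\tau^{-1/4})$. This proves (iii) when $255D^2\le\log\tau$.

Suppose instead that $\log\tau<255D^2$. By the first tail bound, there is $r_0\in[-2D\tau,2D\tau]$ with $f(r_0)\ge e^{-D}/(8D\tau)$. Let $m=\lceil10^4D^2\rceil$, which is at most $\tau^2/16$. Split $J$ into $2m$ equal pieces. In every second piece choose a point where $f\le2m\int_Jf$. These $m$ points are at least $1/(2m)$ apart and lie within $3D\tau$ of $r_0$. Lagrange interpolation at these points, with (i) for the remainder, gives
$$f(r_0)\le2m^2(6mD\tau)^{m-1}\int_Jf+\frac3\tau\Big(\frac{4\sqrt m}\tau\Big)^m\frac{(3D\tau)^m}{m!}.$$
The last term is at most $\frac3\tau(12eD/\sqrt m)^m\le3e^{-m}/\tau\le f(r_0)/2$. Hence $\int_Jf\ge e^{-Cm\log\tau}\ge e^{-CD^4}$.

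(iv) Here $\sigma/\tau\to1$. The variable $F$ is orthogonal to $\langle\kappa u',v'\rangle$, so $\mathbb EF^2=\tau^2-\sigma^2=o(\tau^2)$. By (ii), $\sqrt{2\pi}\,\tau f(r)=\mathbb E_{\gamma_\rho}[ab]+o(1)$. The Hermite expansion gives $|\mathbb E_{\gamma_\rho}[ab]-\int a\,d\gamma\int b\,d\gamma|\le\max_k\rho_k$. ∎

## Appendix H: Standard Results

**F1 (Schrödinger potentials; Nutz, 2022).** For $\Phi\in\mathcal C$, the unique maximizer for $S_1(\Phi)$ has density $h=e^{\Phi(x,y)-\varphi(x)-\psi(y)}$ with respect to $\mu\otimes\nu$, and $S_1(\Phi)=\int\varphi\,d\mu+\int\psi\,d\nu$. If $\Phi$ is bounded, $\varphi$ and $\psi$ can be chosen bounded and such that $h$ integrates to one in each variable for every value of the other.

**F2 (Reverse hypercontractivity; Borell, 1982).** If $a,b\ge0$ and $0<p\le1-\max_k\rho_k$, then
$$\mathbb E_{\gamma_\rho}[a(u)b(v)]\ge\Big(\int a^pd\gamma\Big)^{1/p}\Big(\int b^pd\gamma\Big)^{1/p}.$$
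In particular, if $a,b$ take values in $[0,1]$ and have mean $\delta$, the left side is at least $\delta^{2\Lambda}$.

**F3 (Gaussian hypercontractivity).** A polynomial $Z$ of degree at most two in independent Gaussian variables satisfies $\|Z\|_p\le(p-1)\|Z\|_2$ for $p\ge2$.

**F4 (Efron–Stein inequality).** Let $Z$ be a square-integrable function of independent variables, and let $Z^{(l)}$ be its value after the $l$-th variable is resampled. Then $\mathrm{Var}\,Z\le\frac12\sum_l\mathbb E(Z-Z^{(l)})^2$.
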